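# Minimax rates for causal effects identified by strong or weak instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable analyses identify the average treatment effect (ATE), the effect on the treated (ATT) and the local effect (LATE) as averages of the conditional Wald estimand. Levis, Kennedy and Keele (2024) bound the error of one-step estimators of these effects by products of nuisance errors, for a first stage bounded away from zero. We determine the minimax rates of all three effects, up to subpolynomial factors, over a family of Hölder models. The covariate distribution is arbitrary, and the first stage may shrink at any polynomial rate slower than $n^{-1/2}$. The ATE and ATT rates involve an infinite sequence of terms, and each of these determines the ATE rate in some model. The rates are attained by adding corrections of several orders and resolutions to the one-step estimator. We also give conditions under which the same estimators are efficient.

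## 1 Introduction

When a treatment and an outcome share unmeasured causes, an instrument can still reveal the effect of one on the other. Which effect it reveals depends on further assumptions. Monotonicity leads to the LATE, and various homogeneity conditions lead to the ATE or the ATT. Levis, Kennedy and Keele (2024) organize these identification results around one function of the covariates, the conditional Wald estimand.

Their Theorem 1 shows that one-step estimators of the three effects are efficient when a second-order remainder is $o_P(n^{-1/2})$. Their Remark 3 bounds this remainder by products of nuisance errors, provided the estimated first stage stays away from zero. Suppose every nuisance function has Hölder order $sd$, where $d$ is the covariate dimension. With rate-optimal nuisance estimators, the resulting error bound is $n^{-1/2}+n^{-2s/(1+2s)}$, and efficiency follows for $s>1/2$. This leaves open how accurately the effects can be estimated, and how the answer changes as the instrument weakens.

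In this paper, we give matching upper and lower bounds. In the setting just described, the optimal rate is $n^{-1/2}+n^{-2s}$ up to a factor $n^{o(1)}$, and efficiency holds for $s>1/4$. Our main contribution is the rate at weaker instrument strengths. There the LATE can retain its parametric rate while the ATE passes through several slower regimes.

### 1.1 Other Related Topics

First-order efficiency theory is due to Frölich (2007) for the LATE and to Wang and Tchetgen Tchetgen (2018) for the ATE. Shrinking first stages were formalized by Staiger and Stock (1997). Smucler, Lanni and Masip (2025) study the LATE when the first stage is of order $n^{-1/2}$.

The closest minimax theory concerns unconfounded treatments. Robins et al. (2008, 2009, 2017) found the smoothness threshold $d/4$, as well as optimal rates below it for sufficiently smooth covariate densities. Liu et al. (2017) removed density smoothness above the threshold, which covers the strong-instrument LATE under regular designs. Recent higher-order methods include Liu et al. (2026), Zhang, Liu and Zhang (2026), and Chernozhukov and Shi (2026). Rough designs are known to slow estimation in related problems (Aronow and Lopatto, 2026; Hou and Li, 2026; Park, 2026). Our strong-instrument conclusions have the form this literature suggests. To our knowledge, it does not give the rates for averaged Wald estimands across instrument strengths.

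We borrow several techniques. Fitting undersmoothed nuisances on separate folds is due to Newey and Robins (2018), and our variance calculations resemble those of McClean et al. (2024). Selecting products of multiresolution increments goes back to Smolyak (1963), and appears in functional estimation in Kerkyacharian and Picard (1996) and Robins et al. (2008). Our removal of high-leverage points follows Dunagan and Vempala (2004). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999), which Zeng et al. (2024) applied to discrete confounders.

## 2 Notation and Core Assumptions

We observe $n$ independent copies of $(X,Z,A,Y)\sim P$, with covariates $X\in[0,1]^d$, binary instrument $Z$, binary treatment $A$ and outcome $Y$. Suppressing the argument $X$, let

$$\pi_z=P(Z=z\mid X),\quad \lambda_z=E(A\mid X,Z=z),\quad \mu_z=E(Y\mid X,Z=z),\quad \rho=E(A\mid X).$$

The first stage is $\delta=\lambda_1-\lambda_0$, the reduced form is $\gamma=\mu_1-\mu_0$, and the conditional Wald estimand is $\Psi=\gamma/\delta$. The ATE, ATT and LATE functionals are

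$$\xi=E\Psi,\qquad \zeta=E(\Psi\mid A=1),\qquad \chi=E\gamma/E\delta .$$

Define

$$\phi_a=\delta+\frac{2Z-1}{\pi_Z}(A-\lambda_Z),\qquad \phi_y=\gamma+\frac{2Z-1}{\pi_Z}(Y-\mu_Z),$$

$$D^*=\Psi+(\phi_y-\Psi\phi_a)/\delta,\qquad F^*=\rho D^*+(A-\rho)\Psi .$$

By Corollary 1 of Levis et al. (2024), the efficient influence functions are

$$\dot\xi=D^*-\xi,\qquad \dot\zeta=(F^*-\zeta A)/EA,\qquad \dot\chi=(\phi_y-\chi\phi_a)/E\delta.$$

We measure smoothness per dimension. Thus $\mathcal H^s(C)$ is the Hölder ball of order $sd$ on $[0,1]^d$: derivatives up to order $\lceil sd\rceil-1$ are bounded by $C$, and those of the top order are $(sd-\lceil sd\rceil+1)$-Hölder with constant $C$.

Fix $\nu\in(0,1]$, and define the instrument strength and effective sample size by

$$\omega=n^{-(1-\nu)/2},\qquad N=n\omega^2=n^\nu .$$

Fix indices $\alpha>0$ and $0<\beta\le\tau\le\kappa$. Let $K$ be a fixed power of $n$ with $1\le K\le\omega^{-1/\kappa}$. Let $0<\epsilon\le1/8$, and let $C_0$ be sufficiently large in terms of $d$ and the indices. The model $\mathcal P_n$ consists of the laws whose nuisance functions have versions on $[0,1]^d$ satisfying the following conditions.

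**Assumption 1 (Boundedness).** $|Y|\le1$, $EA\ge\epsilon$, and $\epsilon\le\pi_1\le1-\epsilon$.

**Assumption 2 (Strength).** The function $u=\delta/\omega$ satisfies $\epsilon\le u\le1$.

**Assumption 3 (Smoothness).** $\pi_1\in\mathcal H^\alpha(C_0)$, $\ \lambda_z,\mu_z\in\mathcal H^\beta(C_0)$, $\ \Psi\in\mathcal H^\tau(C_0)$, and $u\in\mathcal H^\kappa(C_0K^\kappa)$.

**Remark 1.** The law of $X$ is unrestricted. The first stage can change by a constant factor within a cube of volume $1/K$. The choice $K=1$ shrinks a first stage of fixed shape, while $K=\omega^{-1/\kappa}$ keeps $\delta$ in a fixed Hölder ball. A strong instrument corresponds to $\nu=1$. If also $\beta=\tau=\kappa$, the smoothness of $u$ and $\Psi$ follows from that of the regressions, up to the radius.

## 3 Minimax Rates for Causal Contrasts

Let $a(k)=\min\{1,(K/k)^\kappa\}$, which bounds the error in approximating $u$ by a polynomial on a cube of volume $1/k$, up to a constant. For integers $q\ge1$, put

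$$T_q=N^{-1/2}\left\{N^{1/2-\tau}a(N)^q\right\}^{1/(1+2\kappa+2\tau/q)}$$

if $K<N$, and $T_q=0$ otherwise. Define

$$\begin{aligned}
r_\chi&=N^{-1/2}+n^{-(\alpha+\beta)}/\omega,\\
r_\xi&=r_\chi+\frac{(K\wedge N)^{1-\tau}}{N}+n^{-\tau}a(n)+\max_{q\ge1}T_q,\\
r_\zeta&=r_\xi+n^{-(\beta+\tau)}.
\end{aligned}$$

When $K<N$, each $T_q$ is a power of $n$ whose exponent tends to $-\infty$ with $q$. The maximum is therefore attained at a fixed $q$. The following is our main result. All proofs are in the Appendices.

**Theorem 1.** *Suppose that*

$$\alpha+\beta\ge\min\{1/2,\ \tau+(1-\nu)/2\}.\tag{1}$$

*Then, for each $\theta\in\{\xi,\zeta,\chi\}$,*

$$\inf_{\hat\theta}\sup_{P\in\mathcal P_n}E_P|\hat\theta-\theta(P)|=n^{o(1)}\,r_\theta .$$

*The upper bound holds without (1).*

Condition (1) holds whenever the instrument propensity has $\alpha\ge1/2$. For a strong instrument with $\tau=\beta$, it holds at every smoothness level.

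The additional terms in $r_\xi$ come from three different obstacles:

- $(K\wedge N)^{1-\tau}/N$ comes from thinly populated regions in which the first stage cannot be learned.
- $n^{-\tau}a(n)$ comes from variation in the covariate distribution that is too fine for the sample to reveal.
- $T_q$ comes from correlation between the effect and a degree-$q$ polynomial of the first stage.

No member of the last family can be dropped from the general formula.

**Proposition 1.** *(a) For $q\ge2$, $T_q$ can exceed all of $N^{-1/2}$, $T_1$ and $K^{1-\tau}/N$ only if $K>1$ and $(2q+1)\kappa+\tau<1$.*

*(b) For every $q\ge1$, there is a model satisfying (1) in which $T_q$ is polynomially larger than every other term in $r_\xi$, including every other $T_p$.*

Three cases illustrate the theorem.

*Strong instruments.* Let $\nu=1$ and assume (1). Since $T_q\le n^{-1/2}\vee n^{-(\kappa+\tau)}$, the minimax exponents of the LATE, ATE and ATT are, respectively,

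$$\min\{\tfrac12,\alpha+\beta\},\qquad \min\{\tfrac12,\alpha+\beta,\kappa+\tau\},\qquad \min\{\tfrac12,\alpha+\beta,\beta+\tau\}.$$

*A first stage of fixed shape.* Let $K=1$, $\alpha+\beta\ge1/2$ and $s=\kappa+\tau$. Then

$$r_\xi\asymp N^{-1/2}+N^{-2s/(1+2s)}+n^{-s}.$$

The first two terms are the rate of Robins et al. (2009) at sample size $N$. For a sufficiently weak instrument, that rate is attained with no assumption on the covariate distribution.

*A first stage in a fixed ball.* Let $K=\omega^{-1/\kappa}$, $\beta=\tau=\kappa=1/4$ and $\alpha\ge1/4$. The minimax exponents in $n$ are as follows.

| | $0<\nu\le2/3$ | $2/3\le\nu\le5/7$ | $5/7\le\nu\le1$ |
|---|---|---|---|
| ATE, ATT | $\nu/4$ | $(5\nu-3)/2$ | $(3\nu-1)/4$ |
| LATE | $\nu/2$ | $\nu/2$ | $\nu/2$ |

## 4 Optimal Estimation and Inference

We identify functions with their vectors of values at the sample points, and multiply vectors coordinatewise. Set

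$$\Lambda=\lceil e^{\sqrt{\log n}}\rceil,\qquad L=\lceil\log^2n\rceil,\qquad J=\lceil\log_2\omega^{-2}\rceil,\qquad m_j=\Lambda2^{J-j},$$

and fix an integer $s_0\ge\max\{2,d\alpha,d\kappa\}$. If $K<N$, let $Q$ be the least positive integer with $N^{-\tau}a(N)^Q\le N^{-1/2}$. Otherwise let $Q=1$. In both cases $Q$ does not depend on $n$. Assign the observations independently and uniformly to $M=30QL^2$ folds.

### 4.1 Nuisance Functions

We first group the sample into blocks on which polynomial regression is stable. Consider a set of sample points in a cube $\mathcal C$, a *size* $m\ge\Lambda$ and an *order* $s$. Let $\mathbf p_i\in\mathbb R^p$ list the monomials of degree at most $s$ at $X_i$. While $n'\ge m$ points remain unassigned, do the following.

1. Cut $\mathcal C$ into $\lfloor(n'/m)^{1/d}\rfloor^d$ congruent subcubes. Choose a set $B$ of $m$ unassigned points in one of them.
2. While some $i\in B$ satisfies
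$$\mathbf p_i^\top\Big(n^{-2s}\,\mathrm{Id}+\sum_{i'\in B}\mathbf p_{i'}\mathbf p_{i'}^\top\Big)^{-1}\mathbf p_i>\frac{8sp\log n}{m},$$
return one such point to the unassigned set.
3. Declare $B$ a block, whose cube is the chosen subcube.

The remaining points form a *leftover* block with cube $\mathcal C$. The *resolution* of a point is the reciprocal volume of its block's cube.

Let $H$ be the following block-diagonal orthogonal projection. It is zero on the leftover block. On any other block $B$, it projects onto the left singular vectors of $(\mathbf p_i^\top)_{i\in B}$ with singular value at least $n^{-s}$. For a fold $I$, let $S_Iy$ be the minimum-norm least squares fit in the range of $H$ to the coordinates of $y$ in $I$.

Given pairs of vectors $(U^l,V^l)$ observed on folds $I_1,\dots,I_L$, their *ratio fit* is $\hat f=\hat f_{(L)}$, where

$$\hat f_{(0)}=0,\qquad \hat f_{(l)}=\hat f_{(l-1)}+S_{I_l}\big(V^l-U^l\hat f_{(l-1)}\big).\tag{2}$$

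This estimates a ratio of conditional means without dividing by a noisy estimate.

We use three kinds of partition, all of which depend only on the covariates.

- The *fine* partition divides the whole sample in $[0,1]^d$, with size $\Lambda$ and order $s_0$. Its resolutions are $k^{\rm f}_i$. Point $i$ is *retained* if $(k_i^{\rm f})^{-(\alpha+\beta)}\le\omega/\Lambda$.
- The *coarse* partition divides the retained points in $[0,1]^d$, with size $m_0$ and order $s_0$.
- For $1\le j\le J$, the *level-$j$* partition divides each coarse block within its own cube, with size $m_j$ and order $3s_0$.

On the fine partition, estimate $1/\pi_z$, $\lambda_z$ and $\mu_z$ by ratio fits $\hat w_z$, $\hat\lambda_z$ and $\hat\mu_z$. These use $U=1(Z=z)$, and $V=1$, $UA$ and $UY$, respectively. Compute the six fits on disjoint folds. On one further fold, put

$$\hat\phi_a=\sum_{z=0}^1(2z-1)\big\{\hat\lambda_z+1(Z=z)\hat w_z(A-\hat\lambda_z)\big\},$$

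and define $\hat\phi_y$ in the same way from $Y$ and $\hat\mu_z$. The restriction of $(\hat\phi_a,\hat\phi_y)/\omega$ to retained points is called a *score pair* on that fold.

### 4.2 Marginal Parameters

Fix an evaluation fold. Compute the following objects from mutually disjoint collections of folds, which the choice of $M$ permits:

- a score pair $(U,V)$ on the evaluation fold;
- auxiliary score pairs $(U^l,V^l)$ for $0\le l<Q$;
- a coarse ratio fit $\hat\Psi$ from $L$ score pairs;
- coarse ratio fits $\hat g^1,\dots,\hat g^Q$ of $g=1/u$, each from $L$ score pairs with the second component replaced by $1$;
- a fine least squares fit $\hat\rho=S_IA$ from one fold $I$.

Let $S^l_j$ be the level-$j$ least squares map for the fold of $(U^l,V^l)$. Define smoothed residuals by

$$W^0_j=S^0_j(V^0-U^0\hat\Psi),\qquad W^l_j=S^l_j(1-U^l\hat g^l)\qquad(1\le j\le J,\ 1\le l<Q).$$

At level $0$ all residuals are zero. At level $J+1$ use the unsmoothed residuals $W^0_{J+1}=V-U\hat\Psi$ and $W^l_{J+1}=1-U\hat g^l$. Write $\nabla W^l_j=W^l_j-W^l_{j-1}$.

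For $\mathbf j=(j_0,\dots,j_q)\in\{1,\dots,J+1\}^{q+1}$, let $|\mathbf j|=\sum_lj_l-\max_lj_l$. Call $\mathbf j$ *admissible* if $2^{|\mathbf j|}\le Nr_\xi^2$ and at most one entry equals $J+1$. On the retained points of the evaluation fold, set

$$D=\hat\Psi+\sum_{q=0}^{Q-1}\hat g^{q+1}\sum_{\mathbf j\ \text{admissible}}\ \prod_{l=0}^q\nabla W^l_{j_l}.\tag{3}$$

Let $\check D$ be the same expression restricted to indices with no entry $J+1$, and put

$$F=\hat\rho D+(A-\hat\rho)\check D.$$

Set $D=F=0$ at points that are not retained. Let every fold serve as the evaluation fold in turn, and write $\mathbb P_n$ for the sample mean. The estimators are

$$\hat\xi=\mathbb P_nD,\qquad \hat\zeta=\mathbb P_nF/\mathbb P_nA,\qquad \hat\chi=\mathbb P_n\hat\phi_y/\mathbb P_n\hat\phi_a ,$$

truncated to $[-C_0-1,C_0+1]$, with undefined ratios set to zero.

Keeping only $q=0$ in (3) gives the one-step formula. Each later value of $q$ corrects the remaining bias, using only those combinations of resolutions whose variance fits within the target rate.

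**Theorem 2.** *For $\theta\in\{\xi,\zeta,\chi\}$, $\ \sup_{P\in\mathcal P_n}E_P|\hat\theta-\theta|\le n^{o(1)}r_\theta$.*

In the parametric regime, the subpolynomial factor can be removed.

**Theorem 3.** *Suppose every term of $r_\theta$ other than $N^{-1/2}$ is $o(N^{-1/2})$. For $\theta\in\{\xi,\zeta\}$, suppose also that $K=o(N)$. Then, uniformly over $\mathcal P_n$,*

$$\hat\theta-\theta=\mathbb P_n\dot\theta+o_P(N^{-1/2}).$$

*Let $\hat\sigma^2$ be the sample second moment of $D-\hat\xi$, $(F-\hat\zeta A)/\mathbb P_nA$ or $(\hat\phi_y-\hat\chi\hat\phi_a)/\mathbb P_n\hat\phi_a$, as appropriate. Then $\sqrt n(\hat\theta-\theta)/\hat\sigma$ converges to $\mathcal N(0,1)$, uniformly over laws with $\omega^2\operatorname{Var}\dot\theta$ bounded away from zero.*

**Remark 2.** For a strong instrument, Theorem 3 gives an efficient ATE estimator when $\alpha+\beta>1/2$ and $\kappa+\tau>1/2$. Inserting the nuisance rates $n^{-s/(1+2s)}$ into Remark 3 of Levis et al. (2024) gives the more restrictive conditions $\alpha\beta>1/4$ and $\kappa\tau>1/4$.

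## 5 Discussion

The choice of estimand affects attainable precision as well as interpretation. When $\alpha+\beta\ge1/2$, the LATE has minimax exponent $\nu/2$ at every strength considered. The ATE and ATT require inverting the first stage locally, and Theorem 1 gives the cost of doing so.

The results have limits. Below the parametric rate we determine exponents, not logarithmic factors. We do not determine the rate in general when $\tau>\kappa$ or when (1) fails. The estimators use the indices of the model and very many folds, so they establish attainability and are not intended for routine use. Finally, our gains rely on smoothness, whereas the theorem of Levis et al. accommodates arbitrary nuisance learners.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

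Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *J. Econometrics* 139.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.

Levis, A. W., Kennedy, E. H. and Keele, L. (2024). Nonparametric identification and efficient estimation of causal effects with instrumental variables. arXiv:2402.09332.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

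Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park (2026). Work on the expected conditional covariance under a rough design density, as cited in arXiv:2612.45279.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45.

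Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.

Smucler, E., Lanni, L. and Masip, D. (2025). A note on the properties of the confidence set for the local average treatment effect obtained by inverting the score test. arXiv:2506.10449.

Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica* 65.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

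## Appendix A. Proofs of Results in Section 3

Throughout the Appendices, $n$ is sufficiently large and constants do not depend on $n$ or $P$.

**Proof of Theorem 1.** The upper bound is Theorem 2. We prove the lower bound one term at a time.

We use the two-prior method (Tsybakov, 2009, Section 2.7.4). Suppose two priors on $\mathcal P_n$ give sample mixtures at total variation distance at most $1/2$. Suppose that, with prior probability tending to one, they place $\theta$ within $o(\Delta)$ of two numbers at distance at least $\Delta$. Then the minimax risk is at least a constant times $\Delta$. Recall that total variation is at most the Hellinger distance. The squared Hellinger distance is subadditive over products and is at most $\int(f-f')^2/(f+f')$.

Put $Z'=2Z-1$ and $A'=2A-1$, and take $Y\in\{-1,1\}$. We specify the conditional law of $(Z',A',Y)$ by its density with respect to the uniform law. The baseline is

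$$f_0=1+\delta_0Z'A',\qquad \delta_0=\omega/8,$$

under which $\pi_1=\rho=1/2$, $\delta=\delta_0$ and $\mu_z=\Psi=0$.

In Steps 2 and 3, $X$ is supported on at most $2k$ grid points with spacing of order $k^{-1/d}$, where $k\to\infty$. By adding disjoint smooth bumps, values within $Bk^{-s}$ of a constant in $[0,1]$ extend to a member of $\mathcal H^s(1+CB)$. The extension stays in the convex hull of those values and the constant. A law therefore belongs to $\mathcal P_n$ if $\delta\in[\delta_0,2\delta_0]$ and the deviations from baseline of

$$\pi_1,\quad(\lambda_z,\mu_z),\quad\Psi,\quad u\qquad\text{are at most 32 times}\qquad k^{-\alpha},\quad k^{-\beta},\quad k^{-\tau},\quad a(k),$$

respectively. In each construction, this follows from the displayed nuisance values and $\omega a(k)\le k^{-\kappa}\le k^{-\tau}\le k^{-\beta}$.

For a fixed integer $q\ge1$, let $qs\sim\mathrm{Bin}(q,1/2)$ and $\sigma(s)=(-1)^{qs}$. Taking $q$th finite differences gives, for $y>0$ and $h\ge0$,

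$$E\{\sigma(s)s^l\}=0\quad(0\le l<q),\qquad E\frac{\sigma(s)}{y+hs}=\frac{q!\,\{h/(2q)\}^q}{\prod_{l=0}^q(y+hl/q)}.\tag{4}$$

*Step 1: the term $N^{-1/2}$.* Take $X$ constant and use the densities $f_0\pm n^{-1/2}Z'Y/4$. The squared Hellinger distance between the samples is at most $1/7$, and all three functionals equal $\pm4N^{-1/2}$.

*Step 2: the terms $T_q$ and $(K\wedge N)^{1-\tau}/N$.* Give each of $k$ points mass $p$, where $1/n\le p\le1/k$. Put any remaining mass on a point with density $f_0$. At point $j$ use

$$\{1+\delta_0(1+a(k)s_j)Z'A'\}\{1+c_0\delta_0k^{-\tau}v_jZ'Y\},$$

where $c_0$ is a small constant and the $s_j$ are independent copies of $s$. Under one prior $v_j=\sigma(s_j)$ for all $j$, and under the other $v_j=-\sigma(s_j)$. At point $j$ we have $\pi_1=\rho=1/2$ and

$$\delta=\delta_0(1+a(k)s_j),\qquad \Psi=\frac{2c_0k^{-\tau}v_j}{1+a(k)s_j},\qquad \lambda_z=\tfrac12+(z-\tfrac12)\delta,\qquad \mu_z=(z-\tfrac12)\delta\Psi .$$

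Thus $\zeta=\xi$. By (4), the two prior means of $\xi$ differ by order

$$\Delta=pk^{1-\tau}a(k)^q.$$

The prior standard deviations are $O(pk^{1/2-\tau})$, which is $o(\Delta)$ if $ka(k)^{2q}\to\infty$.

To bound the distance between the mixtures, let $\mathbf S$ consist of $m$ signs that, given $s$, are independent with mean $\mu+xs$, where $|\mu|,|x|\le1/4$. The marginal density of $\mathbf S$ is at least $2^{-q}$ times its density at $s=0$. With $s'$ an independent copy of $s$, (4) therefore gives

$$E\big[E\{\sigma(s)\mid\mathbf S\}^2\big]\le2^qE\Big[\sigma(s)\sigma(s')\Big(1+\frac{x^2ss'}{1-\mu^2}\Big)^m\Big]\le2^q\sum_{l\ge q}\binom ml(2x^2)^l.$$

The left side is also at most one. It is therefore at most $C(mx^2)^q$ for every $m$.

Condition on the covariates and consider a point with $m$ observations. Let $\mathbf S$ and $\mathbf S'$ be their signs $Z'A'$ and $Z'Y$. The signs $Z'$ are independent of these and carry no information. Under the average of the two priors, $(s,\mathbf S)$ and $(v,\mathbf S')$ are independent. The two priors have densities $1\pm\sigma(s)v$ relative to this average. Hence the two mixtures have densities

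$$1\pm E\{\sigma(s)\mid\mathbf S\}\,E(v\mid\mathbf S')$$

relative to their average.

Apply the preceding bound to both factors, with $q=1$ for the second. The squared Hellinger distance at this point is at most $Cc_0^2(m\omega^2)^{q+1}k^{-2\tau}a(k)^{2q}$. Since $np\ge1$, we have $Em^{q+1}\le C(np)^{q+1}$. The squared distance between the full mixtures is thus at most

$$Cc_0^2\,k(Np)^{q+1}k^{-2\tau}a(k)^{2q}.\tag{5}$$

For $T_q$, we may assume $K<N$ and $T_q\ge N^{-1/2}$. Take $k=\lceil N(NT_q^2)^{1/q}\rceil$, so that $k^{-\tau}a(k)^q\asymp T_q$. If $k>n$, then $T_q\le Cn^{-\tau}a(n)$ and Step 3 applies. Otherwise take $p=1/k$. Then (5) is at most $Cc_0^2$, while $\Delta\asymp T_q$ and $ka(k)^{2q}\asymp k^{1+2\tau}T_q^2\to\infty$. This gives the lower bound $T_q$.

For the other term, we may assume $K>1$, since otherwise it equals $1/N$. Then $\nu<1$. Take $k=\lfloor K\wedge N\rfloor$ and $p=n^{-\eta}/N$, with $0<\eta<1-\nu$. Now $a(k)=1$, and (5) tends to zero for $q>1/\eta$. The separation has order $n^{-\eta}(K\wedge N)^{1-\tau}/N$, and $\eta$ is arbitrarily small.

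*Step 3: the remaining terms.* Take $k=\lceil n^{1+\eta}\rceil$ pairs of points, and let $w_j=1+s_j$. The first point of pair $j$ has mass $w_j/(3k)$ and density $f_0+G/w_j$, with $G$ given below. The second has mass $(3-w_j)/(3k)$ and density $f_0$. Under the two priors, the $s_j$ are independent copies of $s$ conditioned on $\sigma(s)=1$ and on $\sigma(s)=-1$, respectively.

Each pair has mass $1/k$, and the density of an observation within pair $j$ is affine in $s_j$. By (4), the mixtures agree unless some pair has at least $q$ observations. This has probability at most $k(n/k)^q$, which tends to zero for $q>1+1/\eta$. Also by (4), the two prior means of $1/(w_j+x)$ differ by at least a positive constant, uniformly in $x\in[0,1]$. Write $\operatorname{av}$ for the average over $j$. The law of large numbers now gives the separations in the following three cases. Nuisance values refer to the first point of pair $j$.

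(i) Let $G=t_1Z'A'+t_2Z'Y$, with $t_1=\delta_0a(k)$ and $t_2=\delta_0k^{-\tau}$. Then $\pi_1=\rho=1/2$, $\delta=\delta_0+t_1/w_j$ and $\mu_z=(2z-1)t_2/w_j$. Hence

$$\xi=\zeta=\tfrac23k^{-\tau}\Big\{1-a(k)\operatorname{av}\frac1{w_j+a(k)}\Big\}.$$

The separation has order $k^{-\tau}a(k)$.

(ii) Let $G=t_1A'+t_2Z'Y$, with $t_1=k^{-\beta}$ and $t_2=\delta_0k^{-\tau}$. Then $\pi_1=1/2$, $\delta=\delta_0$, $\rho=(1+t_1/w_j)/2$ and $\mu_z=(2z-1)t_2/w_j$. Hence

$$\zeta=\frac{2k^{-\tau}}{3+t_1}\Big\{1+t_1\operatorname{av}\frac1{w_j}\Big\}.$$

The separation has order $k^{-(\beta+\tau)}$.

(iii) If $\alpha+\beta\ge1/2$, Step 1 already covers $n^{-(\alpha+\beta)}/\omega$. Otherwise (1) gives $k^{-(\alpha+\beta)}/\omega\le k^{-\tau}$. Let $G=f_0(t_1Z'+t_2Y)$, with $t_1=k^{-\alpha}$ and $t_2=k^{-\beta}$. Then $\lambda_z$ keeps its baseline value, and

$$\pi_1=\frac{1+t_1/w_j}2,\qquad \mu_z=\frac{t_2}{w_j+(2z-1)t_1},\qquad \Psi=-\frac{2t_1t_2}{\delta_0(w_j^2-t_1^2)} .$$

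In particular $|\Psi|\le32k^{-\tau}$ and $\rho=1/2+o(1)$. Each of $\xi$, $\zeta$ and $\chi$ equals

$$-\{1+o(1)\}\frac{2t_1t_2}{3\delta_0}\operatorname{av}\frac1{w_j}.$$

The separation has order $k^{-(\alpha+\beta)}/\omega$.

Since $\eta$ is arbitrarily small, every term of $r_\theta$ is a lower bound up to $n^{o(1)}$. ∎

**Proof of Proposition 1.** For (a), suppose $T_q$ exceeds the three terms. Write $a(N)=N^{-y}$ and $T_q=N^{x-1/2}$. Then $0<y\le\kappa$, $0<x<1/2$, and

$$1/2-\tau=qy+x(1+2\kappa+2\tau/q).$$

The inequality $T_q>T_1$ is equivalent to $qy<2\tau x$. This forces $y<\kappa$, that is, $K>1$. The inequality $T_q>K^{1-\tau}/N$ is equivalent to

$$qy+2x(\kappa+\tau/q)<(1-\tau)y/\kappa.$$

Since $2x>qy/\tau$ and $\kappa\ge\tau$, the left side exceeds $(2q+1)y$. This proves (a).

For (b), take $\alpha=1/2$, $\nu=1/5$, $\beta=\tau=\kappa$ and $K=N^{1-1/q^2}$. Then

$$\log_NT_p=-\kappa\,\frac{2+1/p+p/q^2}{1+2\kappa+2\kappa/p}.$$

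For small $\kappa$, this is uniquely maximized at $p=q$, where it exceeds $-4\kappa$. The other terms of $r_\xi$ are at most $N^{-1/2}$, $N^{-(1-\kappa)/q^2}$ or $N^{-5\kappa}$. ∎

## Appendix B. Proofs of Results in Section 4

We write $\lesssim$ for an inequality up to a constant times a fixed power of $\log n$. Note that $\Lambda=n^{o(1)}$ exceeds every such power. Vector inequalities hold coordinatewise.

**Lemma 1.** *A partition of size $m$ and order $s$ in a cube $\mathcal C$ has the following properties.*

*(a) All blocks have at most $m$ points, and all but the leftover block have at least $m/2$. Also $|H_{ii'}|\lesssim1/m$.*

*(b) At most $2^dmx\operatorname{vol}(\mathcal C)$ points have resolution at most $x$. The volumes of the cubes of the blocks have sum $\lesssim\operatorname{vol}(\mathcal C)$.*

*(c) On a non-leftover block, a polynomial of degree at most $s$ with coefficient vector $c$ is within Euclidean distance $n^{-s}\|c\|$ of the range of $H$. On every block, any $y$ in that range equals such a polynomial with $\|c\|\le n^s\|y\|$.*

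*Proof.* The determinant of the matrix inverted in step 2 lies in $[n^{-2sp},n^{2sp}]$. Each removal multiplies it by one minus the displayed quadratic form, hence by at most $\exp(-8sp\log n/m)$. There are thus at most $m/2$ removals. At termination, $H_{ii}$ is at most twice that quadratic form, because each retained squared singular value is at least $n^{-2s}$. This proves (a).

A block formed when $n'$ points remain has a cube of volume at most $2^d(m/n')\operatorname{vol}(\mathcal C)$. Resolution at most $x$ therefore forces $n'\le2^dmx\operatorname{vol}(\mathcal C)$, and the same holds for the leftover block. Since $n'$ drops by at least $m/2$ at each step, the volumes are bounded by a harmonic sum. This proves (b). Part (c) follows from the singular value decomposition. ∎

**Lemma 2.** *With probability at least $1-1/n$ given the covariates, the following hold for every partition used and every $S=S_I$. We have $SH=H$, $\|S\|\lesssim1$ and $|S_{ii'}|\lesssim1/m$. If $w$ has entries in $[\epsilon/2,3/2]$ on $I$, then*

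$$\|H-S\operatorname{diag}(w)H\|\le\vartheta:=1-\epsilon/4.$$

*Proof.* Let $R$ be $M$ times the diagonal indicator of $I$. Take an orthonormal basis for the range of $H$ on one block. In this basis, each entry of $HRH-H$ is a sum of independent centered variables with ranges at most $MH_{ii}$. On the block, $\sum_iM^2H_{ii}^2\lesssim1/\Lambda$. Hoeffding's inequality and a union bound give $\|HRH-H\|\le\Lambda^{-1/3}$ in all cases, with the stated probability.

On this event $S=(HRH)^{-1}HR$, with the inverse taken on the range of $H$. This gives the first three claims. The last follows because $HR\operatorname{diag}(w)H$ has spectrum in $[\epsilon/2-o(1),3/2+o(1)]$ on that range. ∎

From now on, moments are conditional on the covariates and on a fold assignment satisfying Lemma 2. The exceptional event adds $O(1/n)$ to the risk. Objects computed from disjoint folds are independent.

For a random vector $W$, let $\bar W=EW$ and $v(W)=\|\operatorname{Cov}W\|$. For independent $W$ and $W'$, conditioning on $W'$ gives

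$$v(WW')\le v(W)\max_iE(W_i')^2+v(W')\max_i\bar W_i^2.\tag{6}$$

If $W$ lies in the range of $H$, then $\operatorname{Var}W_i\le H_{ii}v(W)\lesssim v(W)/m$.

**Lemma 3.** *Consider (2) on a partition of size $m$, with independent input pairs satisfying $v(U^l),v(V^l)\lesssim m/\Lambda$. Let $w,f,e$ be deterministic, with $\epsilon\le w\le1$, $|f|\le C$, $0\le e\lesssim1/\Lambda$ and*

$$|\bar U^l-w|+|\bar V^l-wf|\le e\quad\text{on }I_l.$$

*Suppose $|f-f^\circ|\le t\le C$, where $f^\circ$ lies in the range of $H$ and $t$ is constant on blocks. Let $e'_i$ be the sum of $e$ over the block of $i$, divided by $m$. Then*

$$|E\hat f-f|\lesssim t+e'+1/n,\qquad v(\hat f)\lesssim m/\Lambda,\qquad \operatorname{Var}\hat f_i\lesssim1/\Lambda .$$

*Proof.* Let $B_l=H-S_{I_l}\operatorname{diag}(\bar U^l)H$. This matrix is block diagonal and has norm at most $\vartheta$. By independence,

$$E\hat f_{(l)}-f^\circ=B_l(E\hat f_{(l-1)}-f^\circ)+S_{I_l}(\bar V^l-\bar U^lf^\circ).$$

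The last term has entries $\lesssim t+e'$. On each block, the norm of $E\hat f_{(l)}-f^\circ$ is therefore $\lesssim\sqrt m(\vartheta^l+t+e')$. This vector lies in the range of $H$, so its entries are $\lesssim\vartheta^l+t+e'$. The bias bound follows because $\vartheta^L\le1/n$. We also obtain $|E\hat f_{(l)}|\lesssim1$, uniformly in $l$.

Next,

$$\hat f_{(l)}-E\hat f_{(l)}=B_l(\hat f_{(l-1)}-E\hat f_{(l-1)})+S_{I_l}\{V^l-\bar V^l-(U^l-\bar U^l)\hat f_{(l-1)}\}.$$

The last term is centered given the earlier inputs. With $v_l=v(\hat f_{(l)})$, it follows that

$$v_l-\vartheta^2v_{l-1}\lesssim(m/\Lambda)(1+v_{l-1}/m).$$

The total coefficient of $v_{l-1}$ is at most $\vartheta$ for large $n$. Hence $v_L\lesssim m/\Lambda$. ∎

We record two further tools. The first is polynomial approximation. On a cube of volume $1/x$, a member of $\mathcal H^s(C)$ is within $O(x^{-s})$ of its Taylor polynomial.

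The functions $u$ and $g=1/u$ are within $O(a(x))$ of polynomials with degree at most $s_0$ and coefficients $O(K^\kappa)=O(\sqrt n)$. For $x\le K$, use the zero polynomial. For $x>K$, note that the Taylor polynomials of $u$ are bounded on cubes of volume $1/K$. Equivalence of norms on polynomials then bounds the derivatives of $u$ of order $l<d\kappa$ by $CK^{l/d}$. Thus $u(K^{-1/d}\,\cdot)$ has bounded Hölder norm, and so does its reciprocal. Taylor's theorem gives the claim. By Lemma 1(c), replacing any of these polynomials by an element of the range of $H$ adds $O(1/n)$ to the error.

The second tool is a summation bound. Suppose $k_i\le x_0\le n$ and $\#\{i:k_i\le x\}\lesssim mx$ for all $x>0$. For nonincreasing $\psi$ with values in $[0,1]$, dyadic summation gives

$$\sum_i\psi(k_i)\lesssim m\Big\{1+\sup_{1\le x\le x_0}x\psi(x)\Big\}.\tag{7}$$

**Proof of Theorem 2.** Since $M\lesssim1$, it suffices to bound the contribution of one evaluation fold. Put $\mathcal E=n^{-\min\{1,\alpha+\beta\}}/\omega\le r_\chi$.

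*Step 1: scores.* Apply Lemma 3 with $w=\pi_z$ and $e=0$. The errors $\Delta_w=\hat w_z-1/\pi_z$ and $\Delta_\lambda=\hat\lambda_z-\lambda_z$ have means $\lesssim(k^{\rm f})^{-\alpha}+1/n$ and $\lesssim(k^{\rm f})^{-\beta}+1/n$, respectively. Both have $v\lesssim1$ and coordinate variances $\lesssim1/\Lambda$. On the leftover block these bounds hold because the resolution is one. Direct expansion gives

$$\hat\phi_a-\phi_a=\sum_z(2z-1)\Big[\Big\{1-\frac{1(Z=z)}{\pi_z}\Big\}\Delta_\lambda+1(Z=z)(A-\lambda_z)\Delta_w-1(Z=z)\Delta_w\Delta_\lambda\Big].\tag{8}$$

The first two terms are centered, and the same expansion holds for $\hat\phi_y$. By (6), $v(\hat\phi_a),v(\hat\phi_y)\lesssim1$. Moreover,

$$|E\hat\phi_a-\delta|+|E\hat\phi_y-\gamma|\lesssim(k^{\rm f})^{-(\alpha+\beta)}+1/n .$$

By (7), the entries of the right side have sum $\lesssim\Lambda n\omega\mathcal E$.

A truncated ratio estimate of $x/y\in[-C_0,C_0]$, with $y>0$, has error at most $C(|\hat x-x|+|\hat y-y|)/y$. The sampling error from the covariates is $O(n^{-1/2})$, and the population mean of $\delta$ is at least $\epsilon\omega$. The risk of $\hat\chi$ is therefore $\lesssim N^{-1/2}+\Lambda\mathcal E$, as required.

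By Markov's inequality, the number of points that are not retained is $\lesssim\Lambda^2n\mathcal E$. Omitting them changes $\mathbb P_n\Psi$ and $\mathbb P_n(\rho\Psi)$ by $\lesssim\Lambda^2\mathcal E$. We now work on the retained points.

Let $e$ denote a deterministic nonnegative vector, which may change between occurrences, with

$$e\lesssim1/\Lambda,\qquad \sum_ie_i\lesssim\Lambda n\mathcal E .$$

Such vectors absorb $1/n$ and are preserved by the block averaging in Lemma 3. Every score pair satisfies $|\bar U-u|+|\bar V-u\Psi|\le e$ and $v(U),v(V)\lesssim\omega^{-2}$.

*Step 2: residuals.* Let $k^{\rm c}$ and $k^{(j)}$ be the coarse and level-$j$ resolutions, and set

$$k_i=\min\big\{N,\ k_i^{\rm c},\ 2^{-J}k_i^{\rm f},\ 2^{-j}k_i^{(j)}\ (1\le j\le J)\big\}.$$

Lemma 1(b) gives $\#\{i:k_i\le x\}\lesssim m_0x$. For the nested partitions, we have summed over the coarse cubes, whose total volume is $\lesssim1$.

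Let $b(x)=\min\{1,x^{-\tau}\}$, $\bar\Psi=E\hat\Psi$ and $\bar g^l=E\hat g^l$. Since $m_0/\Lambda\asymp\omega^{-2}$, Lemma 3 gives

$$|\bar\Psi-\Psi|\lesssim b(k^{\rm c})+e,\qquad |\bar g^l-g|\lesssim a(k^{\rm c})+e .\tag{9}$$

These fits have $v\lesssim\omega^{-2}$ and coordinate variances $\lesssim1/\Lambda$. By (6) and Lemma 2, every $W^l_j$ has $|\bar W^l_j|\lesssim1$ and $v(W^l_j)\lesssim\omega^{-2}$. For $j\le J$, its coordinate variances are $\lesssim2^j/\Lambda$.

We claim that, for $0\le j\le J+1$ and $l\ge1$,

$$\begin{aligned}
|\bar W^0_j-u(\Psi-\bar\Psi)|&\lesssim b(2^jk)+a(2^jk)b(k)+e,\\
|\bar W^l_j-u(g-\bar g^l)|&\lesssim a(2^jk)+e .
\end{aligned}\tag{10}$$

For $j=0$ this follows from (9), and for $j=J+1$ from Step 1. On a leftover level-$j$ block, the smoothed residual is zero and $k^{\rm c}=k^{(j)}\ge2^jk$, so (9) applies again.

On any other level-$j$ block, let $p_u$ and $p_\Psi$ be the approximating polynomials on its cube. Then

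$$u(\Psi-\bar\Psi)=p_u(p_\Psi-\bar\Psi)+(u-p_u)(\Psi-\bar\Psi)+p_u(\Psi-p_\Psi).$$

The block lies inside one coarse block. By Lemma 1(c), the first term is a polynomial with degree at most $2s_0$ and coefficients $\lesssim n^{s_0+1}$. The partition has order $3s_0$, so $S^0_j$ reproduces this term up to $O(1/n)$. The other two terms, and their images under $S^0_j$, are $\lesssim a(k^{(j)})b(k^{\rm c})+b(k^{(j)})+e$. Finally, $\bar W^0_j$ differs from $S_j^0\{u(\Psi-\bar\Psi)\}$ by at most $e$. This proves the first line of (10). Replacing $\Psi$ by $g$ proves the second.

Taking differences in (10) gives $|E\nabla W^l_j|\lesssim a(2^jk)+e$ for $l\ge1$, and

$$|E\nabla W^0_j|\lesssim e+\begin{cases}b(k),&k\le K,\\(2^jk)^{-\tau},&k>K.\end{cases}\tag{11}$$

For $k>K$ we have used $a(2^jk)\le2^{-j\kappa}\le2^{-j\tau}$.

*Step 3: variance.* In each product in (3) the factors are independent, because at most one uses the evaluation score pair. Put a factor with the largest level first and apply (6) repeatedly. All factors have means $\lesssim1$ and $v\lesssim\omega^{-2}$. The factor $\hat g^{q+1}$ has second moments $\lesssim1$. Each residual increment after the first has second moments $\lesssim2^{j_l}$. The product therefore has

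$$v\lesssim\omega^{-2}2^{|\mathbf j|}\le nr_\xi^2 .$$

There are $\lesssim1$ products, so $\mathbb P_nD$ has standard deviation $\lesssim r_\xi$. The same holds for $\mathbb P_nF$. Indeed, each of its products has one further independent factor, $\hat\rho$ or $A-\hat\rho$, with $v\lesssim1$ and second moments $\lesssim1$.

*Step 4: bias.* Let $\Pi(x)$ be a constant times a negative power of $x$, with $\Pi(x)\le x^{-\tau}$ for $x\ge K$. Say that a vector $y$ has *envelope* $\Pi$ if $|y|\lesssim b(k)+e$ where $k\le K$, and $|y|\lesssim\Pi(k)+e$ where $k>K$. The function $x\Pi(x)$ is monotone and $m_0/n\le2\Lambda/N$. Hence (7) gives

$$\frac1n\sum_i|y_i|\lesssim\Lambda\Big\{\mathcal E+\frac{1+(K\wedge N)^{1-\tau}}N+\Pi(N)1(K<N)\Big\}.\tag{12}$$

The first two terms in braces are $O(r_\xi)$. It remains to bound $\Pi(N)$ for each part of the bias, assuming $K<N$.

By independence, $\bar D$ is obtained from (3) by replacing each factor with its mean. Suppose we extend that deterministic sum to all $\mathbf j$. It then telescopes, up to an error $e$, to

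$$\bar\Psi+u(\Psi-\bar\Psi)\sum_{q=0}^{Q-1}\bar g^{q+1}\prod_{l=1}^q(1-u\bar g^l)=\Psi-(\Psi-\bar\Psi)\prod_{l=1}^Q(1-u\bar g^l).$$

By (9), the last term has envelope $x^{-\tau}(K/x)^{Q\kappa}$. Its value at $N$ is at most $N^{-1/2}$, by the choice of $Q$.

The rest of the bias consists of the products of means with inadmissible $\mathbf j$, all of which have $q\ge1$. Since $\tau\le\kappa$,

$$\tau j_0+\kappa\sum_{l\ge1}j_l\ge\tau\max_lj_l+\kappa|\mathbf j|.$$

By (11), such a product has envelope

$$\Pi(x)=x^{-\tau}(K/x)^{q\kappa}\,2^{-\tau\max_lj_l-\kappa|\mathbf j|}.$$

If two entries equal $J+1$, then $\Pi(N)\le n^{-\tau}a(n)\le r_\xi$, because $2^JN\ge n$. Otherwise $2^{|\mathbf j|}>Nr_\xi^2\ge NT_q^2$. As $\max_lj_l\ge|\mathbf j|/q$, we obtain

$$\Pi(N)\le N^{-\tau}a(N)^q(NT_q^2)^{-(\kappa+\tau/q)}=T_q\le r_\xi .$$

Together with Steps 1 and 3, this shows that the risk of $\hat\xi$ is $\lesssim\Lambda^2r_\xi$.

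For the ATT, write $\bar\rho=E\hat\rho$. Independence gives

$$\bar F-\rho\Psi=\bar\rho(\bar D-\Psi)+(\rho-\bar\rho)(E\check D-\Psi).$$

Since $\rho\in\mathcal H^{\alpha\wedge\beta}(C)$, Lemmas 1 and 2 give $|\rho-\bar\rho|\lesssim(k^{\rm f})^{-(\alpha\wedge\beta)}+1/n$. Every product in $\bar D-E\check D$ has one level equal to $J+1$. Thus $(\rho-\bar\rho)(\bar D-E\check D)$ has envelope $(2^Jx)^{-\tau-(\alpha\wedge\beta)}$. Its value at $N$ is at most $n^{-(\beta+\tau)}+n^{-(\alpha+\beta)}\le r_\zeta$. Applying (12) and the ratio bound of Step 1 shows that the risk of $\hat\zeta$ is $\lesssim\Lambda^2r_\zeta$. ∎

**Proof of Theorem 3.** All terms in the hypothesis are powers of $n$, so each $o(\cdot)$ relation holds with a polynomial margin. Below, $\eta>0$ is a small constant.

Call a vector $W$ *tame* if $\max_iEW_i^2\lesssim1$. Call it *small* if also $\sum_iEW_i^2\lesssim n/\Lambda$. Call a small vector $G$ *negligible* if

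$$E\Big(\sum_iW_iG_i\Big)^2\lesssim n/\Lambda$$

for every tame $W$ that is independent of the factors forming $G$.

A tame vector with independent centered coordinates, multiplied by an independent small vector, is negligible. Also, for independent $G$, $G'$ and tame $W$,

$$E\Big(\sum_iW_iG_iG_i'\Big)^2\lesssim\Big(\sum_i|\bar G_i\bar G_i'|\Big)^2+v(G)\sum_iE(G_i')^2+v(G')\sum_i\bar G_i^2 .\tag{13}$$

This follows from $GG'=\bar G\bar G'+(G-\bar G)G'+\bar G(G'-\bar G')$.

*Scores.* By Step 1 of the preceding proof and (7), $\Delta_w$ and $\Delta_\lambda$ are small. Moreover,

$$\sum_i|\bar\Delta_w\bar\Delta_\lambda|_i\lesssim\Lambda n\omega\mathcal E\le n^{1/2-\eta}.$$

The first two terms of (8) are negligible by centering, and the third is negligible by (13). Hence $\hat\phi_a-\phi_a$ is negligible, and so is $\hat\phi_y-\phi_y$.

*ATE.* The condition on $T_1$ gives $N^{-\tau}a(N)=o(N^{-1/2})$. Thus $Q=1$, and with $\hat g=\hat g^1$,

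$$D=\hat\Psi+\hat g(V-U\hat\Psi),\qquad \check D=\hat\Psi+\hat gW_J^0 .$$

The errors $\Delta_g=\hat g-g$ and $\Delta_\Psi=\hat\Psi-\Psi$ are small, by (7), (9) and $K=o(N)$. On retained points,

$$\begin{aligned}
\omega(D-D^*)={}&-\omega u\Delta_g\Delta_\Psi+\Delta_g(\phi_y-\gamma)-(\hat g\Delta_\Psi+\Psi\Delta_g)(\phi_a-\delta)\\
&+\hat g(\hat\phi_y-\phi_y)-\hat g\hat\Psi(\hat\phi_a-\phi_a).
\end{aligned}$$

The second and third terms are negligible by centering. The last two are negligible by the result for the scores. For the first, (12) with $\Pi(x)=x^{-\tau}(K/x)^\kappa$ gives $\omega\sum_i|\bar\Delta_g\bar\Delta_\Psi|_i\le n^{1/2-\eta}$. Both errors have $v\lesssim\omega^{-2}$, so (13) shows that this term is negligible too.

*ATT.* Put $\Delta_\rho=\hat\rho-\rho$ and $G=\omega(\check D-\Psi)$. Both are small and have $v\lesssim1$, by Steps 2–4 above and (6). We have

$$\omega(F-F^*)=\hat\rho\,\omega(D-D^*)+\Delta_\rho\,\omega(D^*-\Psi)+(A-\rho)G-\Delta_\rho G .$$

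The first term is negligible by the ATE case, and the next two by centering. When $Q=1$ there are no inadmissible indices, so the envelopes in Step 4 give $\sum_i|\bar\Delta_\rho\bar G|_i\le n^{1/2-\eta}$. By (13), the last term is negligible.

*Conclusion.* The fraction of points that are not retained is $o(N^{-1/2})$. On those points, $D^*$ and $F^*$ have bounded conditional means and are $O(1/\omega)$, so they contribute $o_P(N^{-1/2})$ to sample means. Summing over the $M$ folds shows that each of

$$D-D^*,\qquad F-F^*,\qquad (\hat\phi_a-\phi_a)/\omega,\qquad(\hat\phi_y-\phi_y)/\omega$$

has sample mean $o_P(N^{-1/2})$ and sample second moment $o_P(\omega^{-2})$, under the corresponding hypothesis.

We now return to unconditional moments. Both $\mathbb P_nA/EA$ and $\mathbb P_n\hat\phi_a/E\delta$ equal $1+O_P(N^{-1/2})$. The three expansions follow, and truncation is inactive with probability tending to one. Since $\omega|\dot\theta|\le C$, the second-moment bounds give $\omega^2(\hat\sigma^2-\operatorname{Var}\dot\theta)=o_P(1)$. The Berry–Esseen theorem and Slutsky's lemma give the normal limit. All bounds used are uniform over $\mathcal P_n$. ∎
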